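# Exact Error Exponents for Causal Inference after Causal Discovery, and the Price of Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal discovery method is sound and complete if, given an independence oracle, it returns exactly the causal effects that the distribution allows. With finite data these two properties conflict. In this work, we determine how sound a complete method can be. For linear Gaussian models with random parameters and $n$ samples, the smallest achievable probability that the reported effects miss the true one is $n^{-c/2+o(1)}$, where $c$ is a graphical invariant of the true DAG and the targets. One algorithm, which may abstain and is polynomial for bounded in-degree, attains this rate on all DAGs at once. The graph itself is missed with probability larger than $n^{-1/2}$, but every identifiable effect has $c\ge2$, and most sparse graphs have $c=\infty$. A learned optimal adjustment set can match the $r$-th error moment of the true one exactly when $r<c$. Local discovery cannot reach these rates. On identifiable effects with arbitrarily large $c$, it gives a wrong answer with probability larger than $n^{-1/2}$, and avoiding this can require exponentially many independence tests.

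## 1 INTRODUCTION

A causal effect can be estimated by adjusting for covariates, and the causal graph tells us which adjustment set has the least asymptotic variance (Henckel et al., 2022; Rotnitzky and Smucler, 2020). An unknown graph has to be learned first. Schubert et al. (2026) show that this can be done locally. Their algorithm, LOAD, decides whether an effect is identifiable and finds the optimal adjustment set from the neighborhoods of a few variables. With an independence oracle it is as accurate as global discovery.

The oracle guarantee rests on faithfulness, which holds with probability one when the parameters are drawn at random. With $n$ samples, however, parameters within about $n^{-1/2}$ of an unfaithful one look unfaithful. A method may then declare an effect identifiable and return a value that is wrong by a constant. Such failures are rare, but the variance saved by optimal adjustment is only of order $1/n$, so they can dominate the average error.

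This raises two questions. How often must any method report a wrong effect? Can a local method be as reliable as a global one? In this paper, we answer both for linear Gaussian models without hidden variables. Our contributions are:

- We define the *coincidence number* $c$ of a DAG and a target pair, and prove that every complete method misses the true effect with probability $\gg n^{-c/2}$.
- We propose Checked Optimal Adjustment Discovery (COAD), which attains the exponent $c/2$ on every DAG. It matches the $r$-th error moment of the true optimal adjustment set for all $r<c$, and no complete method does so for $r\ge c$.
- We show that locality has a statistical price. LOAD has exponent at most $1/2$ on graphs with arbitrarily large $c$. Optimal reliability can also require more tests than learning the entire graph.

## 2 PRELIMINARIES

We consider DAGs on $p$ nodes, including a treatment $X$ and an outcome $Y$. Every node has at most $d$ parents, where $d=p-1$ is no restriction. We write $|D|$ for the number of edges of $D$ and $[D]$ for its Markov equivalence class. Each node is its own descendant. A triangle consists of three pairwise adjacent nodes. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$.

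A linear Gaussian model on $D$ has a real weight for each edge and a positive noise variance for each node. Its covariance matrices form a manifold $M_D$ of dimension $p+|D|$. The parametrization is polynomial, and its inverse is given by regressing each node on its parents. We call $G$ a *submodel* of $D$, written $G\preceq D$, if $M_G\subseteq M_D$. Equivalently, every d-separation of $D$ holds in $G$.

We observe $n$ independent samples from $N(0,\Sigma)$, with sample covariance $\hat\Sigma$. A conditional independence (CI) test accepts $U\perp V\mid S$ if the sample partial correlation satisfies $|\hat\rho_{UV\mid S}|\le\lambda_n$. Throughout, $\lambda_n\to0$ and $\lambda_n\gg n^{-1/2}$, so that the tests are consistent.

Let $\beta_Z(\Sigma)$ be the coefficient of $X$ in the regression of $Y$ on $X$ and $Z$, with $\beta_Z=0$ if $Y\in Z$. The total effect of $X$ on $Y$ in $D$ is $\tau_D=\beta_{Pa_D(X)}$. A set $Z$ is *valid* in $D$ if $\beta_Z=\tau_D$ on all of $M_D$.

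Validity is a graphical property. If $Y\in Z$, it means that $Y$ is not a descendant of $X$. Otherwise it is the adjustment criterion: $Z$ blocks every non-causal path from $X$ to $Y$, and contains no descendant of a node other than $X$ on a causal path (Shpitser et al., 2010; Perković et al., 2018, whose proof of necessity uses linear Gaussian models).

The *possible effects* in $[D]$ are $\Theta_D(\Sigma)=\{\tau_{D'}(\Sigma):D'\in[D]\}$ (Maathuis et al., 2009). The effect is *identifiable* if every possibly directed path from $X$ to $Y$ in the CPDAG of $D$ begins with a directed edge. In that case either the effect is zero in all of $[D]$, or the optimal adjustment set $O$ is valid in all of $[D]$. Its estimator has asymptotic variance $\sigma_O^2=\operatorname{Var}(Y\mid X,O)/\operatorname{Var}(X\mid O)$ (Henckel et al., 2022).

**Definition 2.1 (Complete method).** A *method* maps the sample to a nonempty set $\hat\Theta_n\subseteq\mathbb R$. It *abstains* by returning $\mathbb R$. It is *complete* if, for every DAG $G$ and almost every $\Sigma\in M_G$, the Hausdorff distance between $\hat\Theta_n$ and $\Theta_G(\Sigma)$ tends to zero in probability.

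**Definition 2.2 (Miss probability).** A *prior* on the parameters of $D$ has a bounded density and compact support. It is *full* if its density is also bounded away from zero near some point at which all weights vanish. The miss probability of a method is
$$
\operatorname{miss}_n(D,\varepsilon)=\Pr\big(\operatorname{dist}(\tau_D(\Sigma),\hat\Theta_n)>\varepsilon\big),
$$
where $\Sigma$ is drawn from the prior and the sample from $N(0,\Sigma)$.

For example, uniform weights on $[-1,1]$ and uniform variances on $[1,2]$ give a full prior. In all results the graph and the prior are fixed as $n\to\infty$, and constants may depend on both.

## 3 RELATED WORK

Local methods such as MB-by-MB (Wang et al., 2014) stop once the edges at a target are determined. SNAP and LOAD (Schubert et al., 2025, 2026) recover the optimal adjustment set from part of the graph, and Ahn et al. (2026) add background knowledge. We ask what happens to such oracle guarantees at finite $n$.

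Robins et al. (2003) show that faithfulness does not give uniform consistency. Uhler et al. (2013) and Lin et al. (2014) measure the set of parameters at which some nonzero partial correlation is small. This set describes where a test may fail. Our results show that the set on which a method must report a wrong effect is often far smaller.

Zhang and Spirtes (2008) show that many violations of faithfulness can be detected, and that the undetectable ones involve triangles. Zhang (2013) relates detectability to minimality, and Spirtes and Zhang (2014) use a consistency check to decide when to withhold an answer. COAD applies their idea. Kelly and Mayo-Wilson (2010) use nested DAG models to force causal conclusions to flip, and Lin and Zhang (2020) study the models on which a convergent learner has to fail. Evans (2020) studies how hard it is to distinguish intersecting models. None of these works determines the optimal probability of error.

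Gradu et al. (2022) and Chang et al. (2024) construct confidence intervals after discovery. Zhao (2026) gives lower bounds on the length of uniformly valid intervals, with a criterion for the weak edges that make them long. These works concern coverage at a fixed level, whereas we study the rate at which errors vanish.

Two further ideas enter our proofs. The dependence of a test's Bayes risk on the codimension of the null hypothesis is classical (Rubin and Sethuraman, 1965). Hiding one independence inside a clique is a known way to obtain query lower bounds (see Franquesa Monés et al., 2026).

## 4 METHOD

We first identify the errors that no complete method can avoid. We then give an algorithm that makes essentially no others.

### 4.1 The coincidence number

**Definition 4.1.** A submodel $G\preceq D$ is *misleading* if $Pa_D(X)$ is valid in no member of $[G]$. The *coincidence number* is
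$$
c(D)=\min\{|D|-|G| : G\preceq D\text{ is misleading}\},
$$
with $c(D)=\infty$ if there is no misleading submodel.

This definition is purely graphical. By Chickering's theorem (App. A.1), $c(D)$ is the least number of steps needed to reach a misleading class, where each step deletes an edge from some member of the current class. A step is one coincidence among the parameters: a weight vanishes, or paths cancel.

**Lemma 4.1.** *Every DAG $D$ has $c(D)\ge1$. Moreover:*

1. *If the effect is identifiable, then $c(D)\ge2$.*
2. *If $X$ has $m$ parents that have no other neighbors, then $c(D)\ge m$.*
3. *If no descendant of $X$ lies on a triangle, then $c(D)=\infty$. For a fixed $X$ in an Erdős–Rényi DAG with expected degree $\delta$, this holds with probability at least $1-e^{\delta}\delta^3/(2p-2)$.*

The proof is in App. A.2.

**Example 4.1.** Let $D_m$ have the edges $X\to Y$, $Y\to A$, $Y\to B$, $A\to B$, and $I_j\to X$ for $j=1,\dots,m$, where $m\ge1$. Suppose that $m-1$ of the weights into $X$ vanish and that the two paths between $A$ and $B$ cancel. The distribution is then Markov to $A\to Y\leftarrow B$, $Y\to X\to I_1$, in which the effect is identifiable and zero. With Lem. 4.1 this gives $c(D_m)=m$, so every positive integer occurs.

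On a misleading submodel, a complete method must report that submodel's effects. It therefore also reports them at nearby points of $M_D$.

**Theorem 4.1.** *Let $c(D)<\infty$ and let the prior be full. There is an $\varepsilon>0$ such that every complete method satisfies*
$$
\operatorname{miss}_n(D,\varepsilon)\gg n^{-c(D)/2}.
$$

The proof is in App. A.3. The method may be score-based, Bayesian or randomized, and it may know the prior. Fullness is used only to ensure that the prior has mass around the misleading submodel.

### 4.2 Checked Optimal Adjustment Discovery

COAD answers only when one DAG explains all tests of order at most $d$, including those that were not needed to find it.

> **Algorithm 1: COAD**
>
> **Input:** $\hat\Sigma$, targets $X,Y$, bound $d$, threshold $\lambda_n$.
>
> **Step 1: Test.** Test $U\perp V\mid S$ for all $U,V$ and all $|S|\le d$. Let $\mathcal I$ be the accepted statements.
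>
> **Step 2: Fit.** Join $U$ and $V$ unless some statement in $\mathcal I$ separates them. Make an unshielded triple a collider if its middle node is outside the first accepted separator of its endpoints. Find a DAG $G$ with this skeleton and exactly these v-structures. If there is none, abstain.
>
> **Step 3: Check.** Abstain unless $G$ has at most $d$ parents per node and its d-separations of order at most $d$ are exactly $\mathcal I$.
>
> **Step 4: Estimate.** If $X$ is an ancestor of $Y$ in no member of $[G]$, return $\{0\}$. Otherwise, if the effect is identifiable, return $\{\beta_O(\hat\Sigma)\}$ for the optimal set $O$ of $G$. Otherwise return $\Theta_G(\hat\Sigma)$.

With overwhelming probability, every true independence is accepted. A graph that passes Step 3 is then a submodel of the true DAG. It may have too few edges, but one of its possible effects is accurate unless it is misleading.

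**Theorem 4.2.** *COAD is complete. For every DAG $D$ and every prior, there are $C,a>0$ such that, for all large $n$,*
$$
\operatorname{miss}_n(D,C\lambda_n)\le C\big(\lambda_n^{c(D)}+e^{-an\lambda_n^2}\big),
$$
*where $\lambda_n^\infty=0$. For every $\gamma<1/2$, the probability that COAD abstains or selects $G\notin[D]$ is $O(\lambda_n^\gamma+e^{-an\lambda_n^2})$.*

The proof is in App. A.4. Together with Thm. 4.1, this gives our main result.

**Corollary 4.1.** *For every DAG $D$, every full prior and all sufficiently small $\varepsilon>0$, the best miss probability of a complete method is*
$$
n^{-c(D)/2+o(1)}.
$$
*COAD with $\lambda_n=n^{-1/2}\log n$ attains it for all $D$ simultaneously. If $c(D)=\infty$, the miss probability of COAD vanishes faster than every power of $n$.*

By contrast, every consistent estimator of $[D]$ errs with probability $\gg n^{-1/2}$ as soon as $D$ has an edge (App. A.3). Reported effects can thus be much more reliable than the graph from which they were read.

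We can now say when the variance of the optimal adjustment set describes the error of the whole procedure. For $r>0$, define the risk
$$
R_{n,r}=\mathbb E\big[\min\{1,\operatorname{dist}(\tau_D(\Sigma),\hat\Theta_n)\}^r\big].
$$

**Theorem 4.3.** *Suppose that $X$ is an ancestor of $Y$ in $D$, that the effect is identifiable, and that the prior is full. Let $\xi\sim N(0,1)$.*

1. *If $r<c(D)$, then COAD with $\lambda_n=n^{-1/2}\log n$ satisfies $n^{r/2}R_{n,r}\to\mathbb E[\sigma_O^r]\,\mathbb E|\xi|^r$. This is also the limit for adjustment by the true optimal set.*
2. *If $r\ge c(D)$, then $n^{r/2}R_{n,r}\to\infty$ for every complete method.*

The proof is in App. A.5. Both statements also hold conditionally on not abstaining. By Lem. 4.1, the oracle's mean absolute error is always attainable. Its mean squared error is attainable exactly when $c(D)\ge3$. In Ex. 4.1, two parents of $X$ make the effect identifiable, but three are needed for mean squared efficiency.

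**Computational Complexity.** COAD performs at most $p^{d+2}$ tests. Step 2 takes polynomial time (Dor and Tarsi, 1992), Step 3 needs one d-separation query per test, and Step 4 considers at most $p^d$ locally valid parent sets. The running time is $p^{d+O(1)}$. The algorithm never computes $c(D)$.

## 5 LIMITS OF LOCAL CAUSAL DISCOVERY

COAD tests variables that are far from the targets. We now show that this is necessary.

A *constraint-based method* is a deterministic algorithm, not depending on $n$, that adaptively requests CI tests. From their binary outcomes it either abstains or selects sets $Z$ and reports the values $\beta_Z(\hat\Sigma)$. The tests that it *asks on $G$* are those it requests when all answers agree with d-separation in $G$.

Fix $q,L\ge1$ and $s\ge2$, and arrange the nodes in layers
$$
\{A,B\},\quad\{Y\},\quad\{X\},\quad Q_1,\ \dots,\ Q_L,\quad R,
$$
with $|Q_i|=q$ and $|R|=s$. Join two nodes if they are in the same layer or in consecutive layers. We orient this graph in two ways, using a fixed order inside each layer, with $A$ before $B$.

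- In $G$, edges point from left to right, and the edge between $A$ and $B$ is omitted.
- For distinct $U,V\in R$ and $S\subseteq R\setminus\{U,V\}$, the edges of $D_{U,V,S}$ point from right to left. The order of $R$ begins with $S,U,V$, and the edge between $U$ and $V$ is omitted.

In $G$, the collider at $Y$ forces $Y\to X$, so the effect is identifiable and zero. Since $X$ and $Y$ are adjacent, $\beta_Z\neq0$ almost everywhere when $Y\notin Z$. Hence a complete constraint-based method returns $\{0\}$ on $G$.

**Theorem 5.1.** *In $D=D_{U,V,S}$ the effect is identifiable and $c(D)=q+1$. Suppose that a constraint-based method returns $\{0\}$ on $G$ without asking the test $U\perp V\mid S$. Then, for every full prior, there are $a,\varepsilon>0$ such that, for all large $n$,*
$$
\operatorname{miss}_n(D,\varepsilon)\ge a\lambda_n\gg n^{-1/2}.
$$

The proof is in App. A.6. The method fails by declaring the effect to be zero. The test that would reveal the mistake concerns two variables at distance $L+1$ from $X$. For $s=2$, all degrees are bounded independently of $L$.

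**Consequences for LOAD.** On $G$, the breadth-first search of MB-by-MB finds $A\to Y\leftarrow B$ when it processes $Y$. This orients every edge at both targets, and the search stops. Each remaining test of LOAD either has a target as an endpoint or lies inside $\{A,B,X,Y\}$. For $L\ge3$, LOAD therefore never tests a pair in $R$.

Its mean absolute error on $D$ is thus $\gg n^{-1/2}$, and so is its mean squared error. On the same graph, COAD matches the optimal adjustment set in every moment up to order $q$. This is compatible with LOAD's correctness under an oracle, but it shows that local and global discovery are not statistically equivalent.

**Number of tests.** Take $q=1$, $L=3$ and $d=p-1$. To have miss probability $O(n^{-1/2})$ on all identifiable effects, a complete constraint-based method must ask all $\binom s2 2^{s-2}\ge2^{p-9}$ of these tests on $G$. LOAD asks polynomially many. A gap also remains for bounded in-degree.

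**Theorem 5.2.** *Let $m\ge2$ and $d=m(m+1)/2$. Every complete constraint-based method that attains the rate of Cor. 4.1 on all DAGs with at most $d$ parents per node asks $\Omega(p^m)$ tests on one of them.*

The proof is in App. A.6. With an oracle, the whole equivalence class can be learned with $O(p^2+pd^22^d)$ tests (Mokhtarian et al., 2021). For $m\ge3$, optimal reliability for one effect therefore costs more tests than global discovery.

## 6 CONCLUSIONS

The coincidence number determines how often a complete method must report a wrong effect, and which error moments of optimal adjustment survive discovery. A global consistency check attains these limits, while stopping locally does not.

Our results concern linear Gaussian models and a fixed graph. The constants can be large, and on large graphs COAD may need very many samples before it stops abstaining. We have not evaluated it empirically.

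Two gaps remain. COAD fails to return a single value for an identifiable effect with probability at most $n^{-1/4+o(1)}$, while our lower bound for this event is $n^{-1/2}$ (App. A.3). The number of tests needed for optimal reliability lies between $p^{\Omega(\sqrt d)}$ and $p^{d+2}$.

## A PROOFS

### A.1 Useful Results from the Literature

**(F1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).

**(F2)** If $S$ d-separates $U$ and $V$ in $D$, then $\rho_{UV\mid S}=0$ on $M_D$. Otherwise its numerator $\det\Sigma_{US,VS}$ is a nonzero polynomial in the parameters (Spirtes et al., 2000, Ch. 3).

**(F3)** An edge $U\to V$ is *covered* if $Pa(V)=Pa(U)\cup\{U\}$. Reversing it gives an equivalent DAG. If $G\preceq D$, then a sequence of covered reversals and edge additions transforms $G$ into $D$, with a DAG at every step (Chickering, 2002, Thm. 4).

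**(F4)** Uniformly over a compact set of positive definite matrices, $\Pr(\|\hat\Sigma-\Sigma\|>t)\le Ce^{-ant^2}$ for $0<t\le1$, by Bernstein's inequality. If $\Sigma_n=\Sigma+O(n^{-1/2})$, then the laws of $n$ samples under $\Sigma_n$ and $\Sigma$ are mutually contiguous (van der Vaart, 1998, Chs. 6–7).

We also use the fact that a nonzero analytic function on a connected analytic manifold vanishes only on a null set.

### A.2 Proof of Lem. 4.1

**Lemma A.1.** *Let $G\preceq D$.*

1. *Every adjacency of $G$ is an adjacency of $D$. If both edges of an unshielded triple of $D$ remain in $G$, then it is a collider in both graphs or in neither.*
2. *The maximum in-degree of $G$ is at most that of $D$.*
3. *If $G$ is misleading, then it lacks an edge that lies on a triangle of $D$.*

*Proof.* Nonadjacent nodes of $D$ have a separator $S$ in $D$, which also separates them in $G$. In either graph, a common neighbor is a collider between them exactly when it is outside $S$. This proves part 1.

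A covered reversal exchanges two in-degrees, and an addition lowers none. So part 2 follows from (F3).

Suppose that no missing edge lies on a triangle. Then every unshielded triple of $G$ is unshielded in $D$. By part 1 and (F1), $G$ is equivalent to the subgraph $D'$ of $D$ with the same skeleton. A model on $D'$ is a model on $D$ with some zero weights. Hence $\tau_{D'}=\tau_D$ on $M_G$, and $G$ is not misleading. ∎

Part 3 gives $c(D)\ge1$. We now prove the three items of Lem. 4.1.

**Item 1.** Let $G\preceq D$ with $|D|-|G|=1$. By (F3), some $G'\in[G]$ is a subgraph of some $D'\in[D]$. On $M_G$ we have $\tau_{G'}=\tau_{D'}$, and $\tau_{D'}=\tau_D$ by identifiability. So $G$ is not misleading.

**Item 2.** Suppose that $G\preceq D$ keeps two of the $m$ edges, with endpoints $I$ and $I'$, where $I\ne Y$. By Lem. A.1, $G$ contains $I\to X\leftarrow I'$. In both graphs $I$ is a root whose only child is $X$. Therefore, on $M_G$,
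$$
\tau_G\operatorname{Cov}(I,X)=\operatorname{Cov}(I,Y)=\tau_D\operatorname{Cov}(I,X).
$$
Since $\operatorname{Cov}(I,X)\ne0$ almost everywhere, $\tau_G=\tau_D$ on $M_G$. A misleading submodel thus lacks at least $m-1$ of these edges. It also lacks an edge on a triangle, which is not one of them.

**Item 3.** Let $Z$ be the descendants of $X$ in $D$, and let $G\preceq D$. Obtain $G'$ from $G$ by orienting every edge with an endpoint in $Z$ as in $D$. No edge of $G'$ leaves $Z$, so $G'$ is acyclic.

Consider an unshielded triple of $G$. If it avoids $Z$, it is unchanged. Otherwise it is unshielded in $D$, since no triangle meets $Z$. It then has the same collider status in $G$ and $D$. If both of its edges meet $Z$, it is oriented in $G'$ as in $D$. If only one does, that edge points away from the middle node in both $G'$ and $D$. So $G'\in[G]$ by (F1).

All descendants of $X$ in $G'$ lie in $Z$. The set $Pa_D(X)$ therefore contains $Pa_{G'}(X)$ and no descendant of $X$ in $G'$, which makes it valid in $G'$. Hence $c(D)=\infty$.

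In the random DAG, each forward edge of a fixed order is present with probability $\eta=\delta/(p-1)$. If a descendant of $X$ lies on a triangle, a shortest directed path from $X$ to such a node shares no edge with that triangle. By a union bound, this has probability at most
$$
\sum_{k\ge0}\binom{p-1}{k}\eta^k\cdot\binom{p-1}{2}\eta^3\le\frac{e^\delta\delta^3}{2(p-1)}.\qquad∎
$$

### A.3 Proof of Thm. 4.1

**Lemma A.2.** *Let $G\preceq D$ and $k=|D|-|G|\ge1$. Let $\Omega\subseteq M_D$ be an open set that meets $M_G$ and on which the prior density is bounded away from zero. If $\Pr_\Sigma(E_n)\to1$ for almost every $\Sigma\in\Omega\cap M_G$, then*
$$
\Pr(E_n\text{ and }\Sigma\in\Omega)\gg n^{-k/2}.
$$

*Proof.* Both models are embedded manifolds, so $M_G$ is a submanifold of $M_D$ of codimension $k$. Inside $\Omega$, choose local coordinates $(u,t)$ with $t\in\mathbb R^k$ and $M_G=\{t=0\}$. For $u$ in a small cube $J$ and small $t$, the prior density in these coordinates is at least some $a>0$.

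Substituting $t=h/\sqrt n$ gives, for every $K$ and all large $n$,
$$
n^{k/2}\Pr(E_n\text{ and }\Sigma\in\Omega)\ge a\int_J\int_{[-K,K]^k}\Pr\nolimits_{(u,h/\sqrt n)}(E_n)\,dh\,du .
$$
By contiguity, the integrand tends to one almost everywhere. The right side therefore tends to $a\operatorname{vol}(J)(2K)^k$, and $K$ is arbitrary. ∎

*Proof of Thm. 4.1.* Take a misleading $G$ with $|D|-|G|=c(D)$. By Lem. A.1 it has at most $d$ parents per node, so the method is complete on it.

Diagonal matrices lie in every DAG model. Since the prior is full, its density is bounded away from zero on an open set that meets $M_G$. For each $G'\in[G]$, the function $\tau_{G'}-\tau_D$ is analytic and not identically zero on $M_G$. Choose a point $\Sigma_0\in M_G$ of this open set at which none of these functions vanishes, and put $\tau_0=\tau_D(\Sigma_0)$.

For some $\varepsilon>0$ and some neighborhood $\Omega$ of $\Sigma_0$ inside the open set,
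$$
|\tau_D-\tau_0|<\varepsilon\quad\text{and}\quad|\tau_{G'}-\tau_0|>3\varepsilon\quad\text{on }\Omega,\text{ for all }G'\in[G].
$$
Let $E_n=\{\operatorname{dist}(\tau_0,\hat\Theta_n)>2\varepsilon\}$. By completeness, $\Pr_\Sigma(E_n)\to1$ almost everywhere on $\Omega\cap M_G$. If $E_n$ occurs and $\Sigma\in\Omega$, the method misses $\tau_D(\Sigma)$ by more than $\varepsilon$. Lem. A.2 finishes the proof. ∎

The case $k=1$ of Lem. A.2 gives the two other lower bounds in the main text, for full priors. First, let $G$ be $D$ with one edge deleted. A consistent estimator of the class then returns $[G]$ with probability $\gg n^{-1/2}$. Second, let $D$ be $X\to Y\leftarrow W$ and delete $W\to Y$. The effect is identifiable in $D$, but the submodel has two possible effects. So every complete method fails to return a single value with probability $\gg n^{-1/2}$.

### A.4 Proof of Thm. 4.2

**Lemma A.3.** *If $U$ and $V$ are d-connected given $S$ in $D$, then $\Pr(|\rho_{UV\mid S}|\le t)=O(t^\gamma)$ for every prior and every $\gamma<1/2$.*

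*Proof.* Write $\Sigma=\Lambda\operatorname{diag}(\omega)\Lambda^\top$, where $\omega$ holds the noise variances and $\Lambda^{-1}$ is the identity minus the weight matrix. Since $\det\Lambda=1$, each minor of $\Lambda$ equals a minor of $\Lambda^{-1}$ up to sign. It therefore has degree at most one in each weight. By the Cauchy–Binet formula, $f=\det\Sigma_{US,VS}$ has degree at most two in each parameter. It is nonzero by (F2).

We claim that $|f|^{-\gamma}$ is integrable on bounded boxes for every such polynomial and $0<\gamma<1/2$. Use induction on the number of variables. In the last variable $x$, let $f$ have degree $j\le2$ and leading coefficient $g$. Where $g\ne0$, we have $|f|=|g|\prod_{i\le j}|x-z_i|$ for complex roots $z_i$. Since $2\gamma<1$, the Cauchy–Schwarz inequality bounds $\int\prod_i|x-z_i|^{-\gamma}dx$ uniformly in the roots. The induction hypothesis applies to $g$, which proves the claim.

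The denominator of $\rho_{UV\mid S}$ is bounded on the support of the prior. The lemma now follows from Markov's inequality. ∎

*Proof of Thm. 4.2.* Write $\lambda=\lambda_n$. Partial correlations and regression coefficients are Lipschitz on a compact neighborhood of the support of the prior. Let $\mathcal E$ be the event $\|\hat\Sigma-\Sigma\|\le\kappa\lambda$, where $\kappa$ is small enough that every partial correlation is then estimated within $\lambda/2$. By (F4), $\Pr(\mathcal E^c)\le Ce^{-an\lambda^2}$.

**Completeness and abstention.** Suppose that all tests agree with d-separation in $D$. Each nonadjacent pair is separated by the parents of one of its nodes, so Step 2 finds the skeleton and v-structures of $D$. The resulting $G$ is in $[D]$ and passes Step 3, by Lem. A.1.

At each faithful $\Sigma$ this happens with probability tending to one, so COAD is complete. Under the prior, it happens on $\mathcal E$ unless some d-connected statement has $|\rho|\le3\lambda/2$. Lem. A.3 gives the last claim of the theorem.

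For the remaining claim, suppose that $\mathcal E$ holds and that $G$ passes Step 3.

**The graph $G$ is a submodel of $D$.** Fix a topological order of $D$. For each $V$ and each earlier $U\notin Pa_D(V)$, the statement $U\perp V\mid Pa_D(V)$ is true and has order at most $d$. It is accepted, so it is a d-separation in $G$. Under every matrix in $M_G$, the residual of $V$ on $Pa_D(V)$ is therefore uncorrelated with all earlier variables. Hence $M_G\subseteq M_D$.

**The matrix $\Sigma$ is close to $M_G$.** Now fix a topological order of $G$, and let $e_V$ be the residual of $V$ on $Pa_G(V)$ under $\Sigma$. For each earlier $U\notin Pa_G(V)$, the statement $U\perp V\mid Pa_G(V)$ was accepted. Thus $\operatorname{Cov}(e_V,U)=O(\lambda)$ for all earlier $U$, and the residuals have pairwise covariances $O(\lambda)$.

Set these covariances to zero, keeping the regression coefficients and residual variances. This gives $\Sigma'\in M_G$ with $\|\Sigma-\Sigma'\|=O(\lambda)$. Since $\Sigma'$ depends continuously on $\Sigma$, it lies in a fixed compact set $K_G\subseteq M_G$.

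**Case 1: $G$ is not misleading.** Some $G'\in[G]$ has $\tau_{G'}=\tau_D$ on $M_G$. The output contains $\beta_Z(\hat\Sigma)$ for a set $Z$ that is valid in $G'$, where the output $0$ corresponds to $Z=\{Y\}$. Then $\beta_Z(\Sigma')=\tau_D(\Sigma')$, and
$$
|\beta_Z(\hat\Sigma)-\tau_D(\Sigma)|\le|\beta_Z(\hat\Sigma)-\beta_Z(\Sigma')|+|\tau_D(\Sigma')-\tau_D(\Sigma)|\le C\lambda .
$$

**Case 2: $G$ is misleading.** The set $K_G$ is covered by $O(\lambda^{-p-|G|})$ balls of radius $\lambda$. Each ball of radius $O(\lambda)$ has prior mass $O(\lambda^{p+|D|})$, because the parameters of $D$ are Lipschitz functions of $\Sigma$ and their density is bounded. So $\Sigma$ is within $O(\lambda)$ of $K_G$ with probability $O(\lambda^{|D|-|G|})=O(\lambda^{c(D)})$.

Summing over the finitely many misleading submodels and adding $\Pr(\mathcal E^c)$ proves the bound. ∎

### A.5 Proof of Thm. 4.3

Let $\ell_n$ be the loss inside the expectation that defines $R_{n,r}$. Let $\ell_n^O$ be the same loss for $\{\beta_O(\hat\Sigma)\}$, where $O$ is the true optimal set.

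Given $\Sigma$, the error $\sqrt n(\beta_O(\hat\Sigma)-\tau_D)$ converges in law to $N(0,\sigma_O^2)$. By (F4), the variables $\sqrt n\min\{1,|\beta_O(\hat\Sigma)-\tau_D|\}$ have uniformly sub-Gaussian tails. Therefore $n^{r/2}\mathbb E\ell_n^O\to\mathbb E[\sigma_O^r]\,\mathbb E|\xi|^r$.

By Thm. 4.2, $\ell_n=\ell_n^O$ outside an event of probability $O(n^{-1/5})$. Both losses are $O(\lambda_n^r)$ outside an event of probability $O(\lambda_n^{c(D)}+e^{-a\log^2n})$, and both are at most one. Hence
$$
|\mathbb E\ell_n-\mathbb E\ell_n^O|=O\big(\lambda_n^rn^{-1/5}+\lambda_n^{c(D)}+e^{-a\log^2n}\big),
$$
which is $o(n^{-r/2})$ when $r<c(D)$. This proves item 1.

Item 2 follows from Thm. 4.1, because $R_{n,r}\ge\min\{1,\varepsilon\}^r\operatorname{miss}_n(D,\varepsilon)$. Finally, abstention has zero loss, and its probability tends to zero for every complete method. Conditioning on not abstaining thus changes the risk by a factor that tends to one. ∎

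### A.6 Proofs of Thms. 5.1 and 5.2

For Thm. 5.1 we use the graphs $G$ and $D=D_{U,V,S}$ of Sec. 5.

For Thm. 5.2 we use a second construction, with $L=1$ and $q=\binom m2+1$. The graph $G$ is as before, but without edges inside $R$. Given $U,V$ and $S$ with $|S|=m-2$, put $T=S\cup\{U,V\}$. The graph $D$ is built as in Sec. 5 with $T$ in place of $R$, and each node of $R\setminus T$ is added as a child of all of $Q_1$. Both graphs have at most $q+m-1=d$ parents per node.

The next three lemmas apply to both constructions.

**Lemma A.4.** *The effect is identifiable in $D$, and $c(D)=q+1$.*

*Proof.* The edge between $X$ and $Y$ is the only path between them. So $\tau_D=\operatorname{Cov}(X,Y)/\operatorname{Var}(X)$ on $M_D$. The same formula gives the effect in every $H\preceq D$ that contains $X\to Y$ or lacks this edge. Thus, if $H$ is misleading, every member of $[H]$ contains $Y\to X$.

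Write $Q_i=\{W_i^1,\dots,W_i^q\}$. For each $j$, consider the strand
$$
U\to W_L^j\leftarrow V,\qquad W_L^j\to\cdots\to W_1^j\to X .
$$
The $q$ strands are edge-disjoint. Suppose that $H\preceq D$ keeps a whole strand and the edge between $X$ and $Y$. By Lem. A.1, $H$ contains the collider at $W_L^j$, and all triples along $U,W_L^j,\dots,W_1^j,X,Y$ are non-colliders. This forces $X\to Y$. Taking $H\in[D]$ proves identifiability. It also follows that a misleading $H$ lacks an edge of every strand.

Next, suppose that $H$ contains $Y\to X$ and keeps the triangle $A,B,Y$. By Lem. A.1, every other edge at $X$ points out of $X$. So no edge enters $\{A,B,Y,X\}$ from outside, and there is no v-structure inside. Reorienting these four nodes as in $D$ gives an equivalent DAG with $X\to Y$. A misleading $H$ therefore also lacks an edge of this triangle, and $c(D)\ge q+1$.

For equality, delete the $q$ edges into $X$ and replace the component $\{A,B,Y,X\}$ by $A\to Y\leftarrow B$, $Y\to X$, as in Ex. 4.1. ∎

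**Lemma A.5.**

1. *Every $\Sigma\in M_G$ that satisfies $U\perp V\mid S$ lies in $M_D$.*
2. *If a pair other than $\{U,V\}$ is d-connected given $Z$ in $G$, then it is d-connected given $Z$ in a subgraph of $G$ in which $U$ or $V$ is isolated.*

*Proof.* Let $D^+$ be $D$ with $U\to V$ added. Let $G^+$ be $G$ with $A\to B$ added and, in the second construction, with $T$ made complete. These DAGs have the same skeleton and no v-structures. Hence $M_G\subseteq M_{G^+}=M_{D^+}$. In $D^+$, the statement $U\perp V\mid S$ says that $U\to V$ has weight zero. This proves part 1.

For part 2, first let the pair be $\{A,B\}$. Then $Z$ is nonempty. Keep $A\to Y\leftarrow B$ and a directed path from $Y$ to a node of $Z$ that meets each layer at most once.

For any other pair, the moral graph of $G$ contains a path between its nodes that avoids $Z$. This moral graph is the skeleton of $G$ with $A-B$ added. Take a shortest such path. It has no chord, and so it has no collider. Each node of $R\cup\{A,B\}$ has pairwise adjacent neighbors, so it can occur only as an endpoint. The path therefore does not use $A-B$ and does not contain both $U$ and $V$. Keep only its edges. ∎

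**Lemma A.6.** *Let $N\subseteq M_G\cap M_D$ be a connected analytic submanifold of codimension $k$ in $M_D$. Suppose that its closure contains the model of every subgraph of $G$ in which $U$ or $V$ is isolated.*

*Consider a constraint-based method that returns $\{0\}$ on $G$. Suppose that $\rho_{UV\mid Z}$ is not identically zero on $N$ whenever the method asks $U\perp V\mid Z$ on $G$ and this statement is false in $G$. Then, for every full prior, there are $a,\varepsilon>0$ with $\operatorname{miss}_n(D,\varepsilon)\ge a\lambda_n^k$ for all large $n$.*

*Proof.* By the assumptions, Lem. A.5 and (F2), no asked statement that is false in $G$ holds identically on $N$. Neither does $X\perp Y$. All diagonal covariance matrices lie in the closure of $N$. So we can choose $\Sigma_*\in N$ at which all these partial correlations are nonzero, and around which the prior density is bounded away from zero.

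Consider the points of $M_D$ within distance $\kappa\lambda_n$ of a small compact neighborhood of $\Sigma_*$ in $N$. Their prior mass is at least a constant times $\lambda_n^k$. For small $\kappa$, every d-separation of $G$ has $|\rho|\le\lambda_n/2$ at these points. The other asked partial correlations, and $|\tau_D|$, are bounded away from zero there.

By (F4), with probability tending to one uniformly over these points, every test that the method asks on $G$ has the same outcome as in $G$. The method then follows its run on $G$ and returns $\{0\}$. ∎

*Proof of Thm. 5.1.* The first claim is Lem. A.4. Let $N=\{\Sigma\in M_D:\operatorname{Cov}(A,B)=0\}$. In terms of the weights $b$ of $D$,
$$
\operatorname{Cov}(A,B)=b_{YB}\operatorname{Cov}(A,Y)+b_{AB}\operatorname{Var}(A).
$$
Solving for $b_{AB}$ shows that $N$ is the graph of an analytic function of the other parameters. It is connected and has codimension one.

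Since $M_D\subseteq M_{G^+}$, we have $N\subseteq M_G$. By Lem. A.5, $N$ contains the model of every subgraph of $G$ in which $U$ or $V$ is isolated.

Let $Z\ne S$. Either $Z$ omits a common parent of $U$ and $V$ in $D$, or it contains a descendant of a common child. In both cases, $U$ and $V$ remain d-connected given $Z$ after a suitable one of $A,B$ is isolated in $D$. The model of that subgraph lies in $N$, so $\rho_{UV\mid Z}$ is not identically zero on $N$. Lem. A.6 applies with $k=1$. ∎

*Proof of Thm. 5.2.* Use the second construction, with $s=p-q-4$. Suppose that the method asks fewer than $\binom sm$ tests on $G$. Then there are $U,V,S$ with $|S|=m-2$ such that it asks no test $U\perp V\mid Z$ with $Z\cap R=S$.

Let $b_U,b_V\in\mathbb R^q$ be the weights into $U$ and $V$ in $G$. For $Z$ not containing $U$ or $V$, put $C_Z=\operatorname{Cov}(Q_1\mid Z)$. Since $U$ and $V$ are sinks, $C_Z$ does not depend on $b_U$ or $b_V$, and
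$$
\operatorname{Cov}(U,V\mid Z)=b_U^\top C_Zb_V .
$$
Define $N\subseteq M_G$ by $b_U\ne0$ and $b_U^\top C_Sb_V=0$. The matrix $C_S$ is positive definite and $q\ge2$. So $N$ is a vector bundle over a connected base, and hence a connected analytic hypersurface of $M_G$. Its closure contains every point with $b_U=0$ or $b_V=0$. By Lem. A.5, $N\subseteq M_D$. Since $|D|-|G|=\binom m2$, its codimension in $M_D$ is $\binom m2+1=q$.

Now let $U\perp V\mid Z$ be asked on $G$ and false in $G$. Then $Q_1\not\subseteq Z$ and $Z\cap R\ne S$. Take unit variances, and set all weights other than $b_U,b_V$ to zero, with one exception. If $Z\cap Q_1=\emptyset$, give weight one to a single edge into a node in the symmetric difference of $Z\cap R$ and $S$.

The matrices $C_Z$ and $C_S$ are now diagonal. If $Z$ meets $Q_1$, then $C_Z$ is singular and nonzero. Otherwise the two matrices differ in exactly one diagonal entry. In both cases $C_Z$ is not a multiple of $C_S$. Taking $b_U=(1,\dots,1)^\top$, we can choose $b_V$ orthogonal to $C_Sb_U$ but not to $C_Zb_U$. So $\rho_{UV\mid Z}$ is not identically zero on $N$.

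Lem. A.6 gives $\operatorname{miss}_n(D,\varepsilon)\gg n^{-q/2}$, whereas the optimal rate is $n^{-(q+1)/2+o(1)}$ by Lem. A.4 and Cor. 4.1. An optimal method must therefore ask at least $\binom{p-q-4}{m}=\Omega(p^m)$ tests on $G$. ∎
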